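\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Hd}{H_{\mathrm{diag}}}
\newcommand{\obj}{\tilde{\Phi}}
\newcommand{\Sset}{\mathcal{S}}

\begin{document}

\title{Decentralized Feedback Optimization of Weakly Coupled Linear Plants:\\ Stability by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feedback optimization controller becomes decentralized when it keeps only the diagonal of the plant's sensitivity matrix. Wang, He, Belgioioso, Bolognani, and D\"orfler showed that, for small step sizes, its interconnection with a linear plant converges linearly. We give a short proof of their theorem. It rests on one identity and needs no estimate of the interaction between plant and controller. We assume separable, smooth, strongly convex objectives, a strict weak-coupling inequality, and a state matrix of spectral norm below one. The original proof uses the last two conditions tacitly, and we show that the statement fails without either. Other stable plants are covered in a weighted norm. The identity also gives the exact range of step sizes for which the Euclidean error contracts at every step for all admissible objectives. Our range and rate are at least as good as the original ones, once a spurious factor and two misprints in the latter are corrected. The sub-optimality bound follows in two lines.
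\end{abstract}

\section{Introduction}
Power grids and other large networks must be kept near an efficient steady state although their disturbances are not measured. Feedback optimization does this by running an optimization algorithm on live measurements of the plant \cite{survey}. The gradient step involves the whole steady-state sensitivity matrix, so the agents of a network have to communicate in order to carry it out.

Wang et al.\ \cite{wang} avoid communication by discarding the off-diagonal sensitivities. Their main result \cite[Thm.~4.3]{wang} concerns a weakly coupled linear time-invariant (LTI) plant. For small step sizes, the squared Euclidean error of the closed loop after $k$ steps is at most $\lambda^k$ times its initial value, with $\lambda<1$ and no prefactor. The proof obtains the equilibrium from monotone operator theory and establishes four auxiliary inequalities. It assembles them into a $2\times2$ matrix with six derived constants, and finds the admissible step sizes from a quadratic inequality in two cases.

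Results of this kind go back to low-gain integral control \cite{davison}. For nonlinear discrete-time plants, Simpson-Porco \cite{simpson} proves local exponential stability with a composite Lyapunov function. That argument also bounds the slow dynamics, the input increment, and the fast dynamics separately, and then combines the bounds in a $2\times2$ matrix. Small-gain and contraction arguments are available for sampled-data \cite{fes} and continuous-time \cite{cothren} loops. The closest recent work is that of Carnevale et al.\ \cite[Thm.~1]{carnevale}, who combine a contracting plant and a contracting reduced iteration through comparison inequalities. They obtain an explicit threshold and linear convergence up to a prefactor. These results allow nonlinear plants, which we do not treat, but their statements do not give the estimate of \cite{wang} with prefactor one.

We show that, in the setting of \cite{wang}, the two subsystems need not be estimated at all. Difference quotients make the error dynamics linear. Weak coupling then lets us use the controller's update direction as a coordinate in place of the input error. In these coordinates, the decrease of the squared error is \emph{exactly} a square plus a quadratic form in the update direction, and the positivity of this form is a linear condition on the step size. Banach's fixed-point theorem delivers the equilibrium and the convergence together. Since nothing is lost along the way, the resulting constants are optimal for this estimate over the class of objectives. The whole proof consists of \eqref{eq:secant}, Appendix~\ref{app:lemma}, and Appendix~\ref{app:main}.

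The ingredients are classical. Replacing a nonlinearity by a family of matrices is standard for gradient methods \cite{polyak} and in robust control \cite{boyd}, and related matrix tests are applied to feedback optimization of algebraic plants in \cite{colombino}. The update direction and the tracking error are the variables of the continuous-time Lyapunov bounds in \cite{menta,timescale}. Completing the square amounts to taking a Schur complement. The error function and the coupling condition come from \cite{wang}. Our contribution is the exact identity that these ingredients yield for the discrete-time loop.

The theorem printed in \cite{wang} needs three repairs. The coupling inequality must be strict, the state matrix must have spectral norm below one, and a factor equal to the number of agents must be removed from the constants. Section~\ref{sec:examples} gives a counterexample for each. We prove the repaired statement for the objectives of \cite{wang}, and extend it to every stable LTI plant in a weighted norm. We also give short proofs of the two results of \cite{wang} on algebraic plants.

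\section{Preliminaries and Problem Formulation}
\subsection{Notation}
The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\sigma_{\min}$ for the smallest singular value. For $T\succ0$ we write $\norm{e}_T^2=e^\top Te$. Setting the off-diagonal entries of $H$ to zero gives $\Hd$. The all-ones vector is $\mathbf 1$.

\subsection{Problem Formulation}
As in \cite{wang}, $N$ agents act on the plant
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k+d,
\end{equation}
where $x_k,u_k,y_k,d\in\R^N$. The plant is stable, i.e., all eigenvalues of $A$ lie in the open unit disk. A constant input $u$ leads to the state $H_xu$ and the output $Hu+d$, where
\[
H_x=(I-A)^{-1}B,\qquad H=CH_x+D .
\]
The steady-state cost to be minimized is
\[
\obj(u)=\Phi^{(1)}(u)+\Phi^{(2)}(Hu+d).
\]

\begin{assumption}\label{ass}
We have $\Phi^{(1)}(u)=\sum_i\Phi^{(1)}_i(u_i)$ and $\Phi^{(2)}(y)=\sum_i\Phi^{(2)}_i(y_i)$. Each $\Phi^{(1)}_i$ is $m_u$-strongly convex and $L_u$-smooth, and each $\Phi^{(2)}_i$ is $m_y$-strongly convex and $L_y$-smooth, with $m_u,m_y>0$.
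\end{assumption}

Let $E=H-\Hd$ and
\begin{equation}\label{eq:const}
\begin{gathered}
m=m_u+\sigma_{\min}^2(H)m_y,\qquad L=L_u+\norm{H}^2L_y,\\
c=\norm{E}\norm{H}L_y .
\end{gathered}
\end{equation}
The function $\obj$ is $m$-strongly convex. We denote its minimizer by $u^*$ and put $y^*=Hu^*+d$. In \cite{wang}, the constants \eqref{eq:const} are multiplied by $N$. That factor must be dropped, because adding functions of different variables does not increase the modulus of strong convexity. Dropping it does not affect the condition $m>c$.

\section{The Decentralized Controller}
\subsection{Update and Stationary Points}
With step size $\eta>0$, the controller of \cite{wang} is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
u_{k+1}&=u_k-\eta\,\varphi(u_k,y_k),\\
\varphi(u,y)&=\nabla\Phi^{(1)}(u)+\Hd\nabla\Phi^{(2)}(y).
\end{aligned}
\end{equation}
An input $u$ is \emph{stationary} if $\varphi(u,Hu+d)=0$. The $i$-th entry of this vector is the derivative of agent $i$'s convex steady-state cost with respect to $u_i$. Stationary inputs are therefore the Nash equilibria of the game among the agents, as observed in \cite[Thm.~3.1]{wang}.

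\subsection{A Secant Representation}
Let $\Sset$ be the compact set of pairs $(P,Q)$ of diagonal matrices with $P_{ii}\in[m_u,L_u]$ and $Q_{ii}\in[m_y,L_y]$. For all $u,y,u',y'$ there is a pair $(P,Q)\in\Sset$ such that
\begin{equation}\label{eq:secant}
\varphi(u,y)-\varphi(u',y')=P(u-u')+\Hd Q(y-y').
\end{equation}
Indeed, take for $P_{ii}$ and $Q_{ii}$ the difference quotients of the derivatives of $\Phi_i^{(1)}$ and $\Phi_i^{(2)}$, or any admissible value if the two arguments coincide. To each pair in $\Sset$ we associate
\[
J=P+\Hd QH,\qquad G=\Hd QC .
\]

\section{Performance Analysis}
We call the plant \emph{weakly coupled} if $m>c$, that is, if
\begin{equation}\label{eq:weak}
\norm{H-\Hd}\,\norm{H}L_y<m_u+\sigma_{\min}^2(H)m_y .
\end{equation}
We treat the steady-state map first and the dynamic plant second. The second part uses only Lemma~\ref{lem} from the first.

\subsection{Interconnection with an Algebraic Plant}
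The following is a matrix form of the monotonicity property in \cite[Lemma~4.1]{wang}.

\begin{lemma}\label{lem}
For all $(P,Q)\in\Sset$ and $w\in\R^N$, we have $w^\top Jw\ge(m-c)\norm{w}^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{ass} and \eqref{eq:weak} hold, and let $0<\eta<2/(L+c)$. Then
\[
\rho=\max\{1-\eta m,\ \eta L-1\}+c\eta<1 .
\]
The iteration \eqref{eq:ctrl} with $y_k=Hu_k+d$ converges to the unique stationary input $u_\infty$, and
\[
\norm{u_k-u^*}\le\rho^k\norm{u_0-u^*}+\eta\norm{E^\top\nabla\Phi^{(2)}(y^*)}\sum_{j=0}^{k-1}\rho^j .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

Since $m\le L$, our $\rho$ is at most the rate $\sqrt{1-2m\eta+L^2\eta^2}+c\eta$ of \cite[Thm.~4.1]{wang}. The theorem thus covers every step size at which that rate is below one.

\begin{theorem}\label{thm:sub}
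Let Assumption~\ref{ass} and \eqref{eq:weak} hold, and put $y_\infty=Hu_\infty+d$. Then
\[
\norm{u^*-u_\infty}\le\frac1m\norm{E^\top\nabla\Phi^{(2)}(y_\infty)} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sub}.
\end{proof}

The bound in \cite[Thm.~4.2]{wang} assumes $2m>1$ and has $1/\sqrt{2m-1}$ in place of $1/m$. With $m$ as in \eqref{eq:const}, it follows from ours because $m^2\ge2m-1$.

\subsection{Interconnection with an LTI Plant}
We now close the loop between \eqref{eq:plant} and \eqref{eq:ctrl}. Suppose that \eqref{eq:weak} holds and that $\norm A<1$. Then $J$ is invertible by Lemma~\ref{lem}, and $T=I-A^\top A\succ0$. For $(P,Q)\in\Sset$, define
\begin{gather*}
M=\begin{bmatrix}A+\eta H_xG&\eta H_xJ\\-\eta G&I-\eta J\end{bmatrix},\\
R=H_x^\top A+J^{-1}G,\qquad \Sigma=I+H_x^\top H_x+RT^{-1}R^\top .
\end{gather*}
The rate and the step-size threshold are
\begin{equation}\label{eq:eta}
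\lambda(\eta)=\max_{\Sset}\norm{M}^2,\qquad
\eta^*=\min_{\Sset}\min_{\norm g=1}\frac{2\,g^\top J^{-1}g}{g^\top\Sigma g}.
\end{equation}
They depend on the objectives only through $m_u,L_u,m_y,L_y$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} and \eqref{eq:weak} hold, and let $\norm A<1$.
\begin{enumerate}
\item We have $\eta^*>0$, and there is a unique stationary input $u_\infty$. For every $\eta\in(0,\eta^*)$, we have $\lambda(\eta)<1$, and every trajectory of \eqref{eq:plant}, \eqref{eq:ctrl} satisfies, for all $k$,
\begin{equation}\label{eq:main}
\left\|\begin{matrix}x_k-H_xu_k\\u_k-u_\infty\end{matrix}\right\|^2
\le\lambda(\eta)^k
\left\|\begin{matrix}x_0-H_xu_0\\u_0-u_\infty\end{matrix}\right\|^2 .
\end{equation}
\item No number below $\lambda(\eta)$ can replace it in \eqref{eq:main} for all objectives satisfying Assumption~\ref{ass} with the given constants. Moreover, $\lambda(\eta)\ge1$ for all $\eta\ge\eta^*$.
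\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In \cite[Thm.~4.3]{wang}, the estimate \eqref{eq:main} is stated with the rate $\lambda_{\max}(\Xi)$ of a $2\times2$ matrix $\Xi$, for step sizes below a threshold that we call $\eta_0$. Part~2 shows that no valid constants of this kind can improve on ours. So that the comparison does not depend on the proof in \cite{wang}, we also check it directly. This check plays no role in Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:xi}
Under the hypotheses of Theorem~\ref{thm:main}, let $\Xi$ and $\eta_0$ be the constants of \cite{wang}, corrected as in Appendix~\ref{app:xi}. Then $\eta_0\le\eta^*$, and $\lambda(\eta)\le\lambda_{\max}(\Xi)<1$ for all $\eta\in(0,\eta_0)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:xi}.
\end{proof}

The condition $\norm A<1$ restricts only the choice of state coordinates.

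\begin{corollary}\label{cor:schur}
Let Assumption~\ref{ass} and \eqref{eq:weak} hold for a stable plant, and put $X=\sum_{j\ge0}(A^\top)^jA^j$. Then Theorem~\ref{thm:main} holds with $x-H_xu$ measured in the norm $\norm\cdot_X$, and with \eqref{eq:eta} computed in the state coordinates $X^{1/2}x$.
\end{corollary}
\begin{proof}
The new coordinates leave $u$, $y$, and $H$ unchanged. Since $X-A^\top XA=I$, the new state matrix $\bar A=X^{1/2}AX^{-1/2}$ satisfies $I-\bar A^\top\bar A=X^{-1}\succ0$.
\end{proof}

\begin{remark}
The matrix $M$ is affine in $(P,Q)$, so the maximum in \eqref{eq:eta} is attained at one of the at most $4^N$ vertices of $\Sset$. For large networks, Corollary~\ref{cor:xi} supplies cheaper bounds. If $m_u=L_u$ and $m_y=L_y$, as in the voltage control problem of \cite{wang}, then $\Sset$ is a single point. In that case $\eta^*$ is the smallest eigenvalue of $\Sigma^{-1}(J^{-1}+J^{-\top})$.
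\end{remark}

\section{Numerical Examples}\label{sec:examples}
All examples can be checked by hand. Except in the last one, agent $i$ has the cost $(u_i^2+y_i^2)/2$, and $d=0$.

\emph{The threshold.} Let $N=1$, $A=D=0$, and $B=C=1$. Then $J=2$, $R=1/2$, and $\Sigma=9/4$, so $\eta^*=4/9$. At this step size, $M^\top M$ has the eigenvalues $1$ and $16/81$. The threshold of \cite{wang} is the positive root of $32\eta^2+17\eta-4$, which is about $0.177$. The matrix $M$ has trace $1-\eta$ and determinant $\eta$, so the loop is stable for all $\eta<1$. Thus $\eta^*$ is exact for the estimate \eqref{eq:main}, but stability can persist beyond it.

The other examples justify the three repairs to \cite[Thm.~4.3]{wang}.

\emph{The factor $N$.} Let $A=B=C=0$, $D=I$, and $x_0=0$. Then $u_{k+1}=(1-2\eta)u_k$, so each step multiplies the squared error by $(1-2\eta)^2$. The printed constants give the rate $(1-2N\eta)^2$. This is too small whenever $N\ge2$ and $0<\eta<1/(2N)$.

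\emph{The norm of $A$.} In the previous example, take $N=2$ and the stable matrix $A=\left[\begin{smallmatrix}0&a\\0&0\end{smallmatrix}\right]$ with $a\ge1$. From $x_0=(0,1)^\top$ and $u_0=0$, the squared error moves from $1$ to $a^2$ for every step size. Hence \eqref{eq:main} cannot hold with a rate below one.

\emph{Strictness of \eqref{eq:weak}.} The condition displayed in \cite{wang} allows $m=c$. Let $N=4$, $A=B=C=0$, $D=I-\frac12\mathbf 1\mathbf 1^\top$, and $d=\mathbf 1$, and give agent $i$ the cost $u_i^2/4+y_i^2/2$. Then $H=D$ is a reflection with $H\mathbf 1=-\mathbf 1$ and $\Hd=I/2$, so $m=c=3/2$. For every $u$,
\[
\mathbf 1^\top\varphi(u,Hu+d)=\tfrac12\mathbf 1^\top(u+Hu+\mathbf 1)=2 .
\]
There is no stationary input, and $u_k$ diverges.

\section{Conclusion}
For separable, smooth, strongly convex objectives and a weakly coupled LTI plant with $\norm A<1$, the linear convergence of decentralized feedback optimization follows from completing one square. The same identity determines the step sizes at which the Euclidean error contracts for all such objectives. A change of state coordinates extends the result to stable plants with $\norm A\ge1$.

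\appendix

\subsection{Proof of Lemma~\ref{lem}}\label{app:lemma}
Since $\Hd=H^\top-E^\top$, we have
\begin{equation}\label{eq:split}
J=(P+H^\top QH)-E^\top QH .
\end{equation}
The first term is symmetric with eigenvalues in $[m,L]$, and the second has norm at most $c$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
The inequalities $m>c$ and $\eta(L+c)<2$ give $\rho<1$, and \eqref{eq:split} gives $\norm{I-\eta J}\le\rho$. By \eqref{eq:secant}, the map $u\mapsto u-\eta\varphi(u,Hu+d)$ is a $\rho$-contraction, so its iterates converge to its unique fixed point. For $y=Hu+d$,
\begin{equation}\label{eq:grad}
\nabla\obj(u)=\varphi(u,y)+E^\top\nabla\Phi^{(2)}(y).
\end{equation}
The map therefore sends $u^*$ to $u^*+\eta E^\top\nabla\Phi^{(2)}(y^*)$, and
\[
\norm{u_{k+1}-u^*}\le\rho\norm{u_k-u^*}+\eta\norm{E^\top\nabla\Phi^{(2)}(y^*)} .
\]
Induction on $k$ gives the claim. \qed

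\subsection{Proof of Theorem~\ref{thm:sub}}\label{app:sub}
Strong convexity gives the standard bound $m\norm{u_\infty-u^*}\le\norm{\nabla\obj(u_\infty)}$. By \eqref{eq:grad}, $\nabla\obj(u_\infty)=E^\top\nabla\Phi^{(2)}(y_\infty)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
1) Put $\xi=x-H_xu$. Since $AH_x+B=H_x$, one step of the closed loop is the map
\begin{equation}\label{eq:map}
(\xi,u)\mapsto(A\xi+\eta H_x\varphi,\ u-\eta\varphi),
\end{equation}
where $\varphi=\varphi(u,C\xi+Hu+d)$. Let two points differ by $z=(e,v)$. By \eqref{eq:secant}, their values of $\varphi$ differ by $g=Ge+Jv$ for some $(P,Q)\in\Sset$. Their images thus differ by
\[
Mz=(Ae+\eta H_xg,\ v-\eta g).
\]
For any $(P,Q)\in\Sset$ and any $z$, expand the norm, substitute $v=J^{-1}(g-Ge)$, and complete the square in $e$:
\begin{align}
&\norm z^2-\norm{Mz}^2\notag\\
&=\norm e_T^2+2\eta g^\top(v-H_x^\top Ae)-\eta^2g^\top(I+H_x^\top H_x)g\notag\\
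&=\norm e_T^2+2\eta g^\top(J^{-1}g-Re)-\eta^2g^\top(I+H_x^\top H_x)g\notag\\
&=\norm{e-\eta T^{-1}R^\top g}_T^2+\eta\,g^\top(2J^{-1}-\eta\Sigma)g .\label{eq:id}
\end{align}
Writing a nonzero $g$ as $Jw$, Lemma~\ref{lem} gives $g^\top J^{-1}g=w^\top Jw>0$. Since $\Sigma\succeq I$, compactness yields $\eta^*>0$.

For $0<\eta<\eta^*$, both terms in \eqref{eq:id} are nonnegative. They vanish together only if $g=0$ and $e=0$, that is, only if $z=0$. Hence $\norm M<1$ on the compact set $\Sset$, so $\lambda(\eta)<1$, and \eqref{eq:map} is a contraction with factor $\sqrt{\lambda(\eta)}$. As $I-A$ is invertible, its fixed points are exactly the pairs $(0,u)$ with $u$ stationary. Banach's fixed-point theorem gives the existence and uniqueness of $u_\infty$, and \eqref{eq:main}.

2) Every $(P,Q)\in\Sset$ is realized by the admissible objectives $\frac12u^\top Pu$ and $\frac12y^\top Qy$. For these, one step sends each error $z$ to $Mz$, so the case $k=1$ of \eqref{eq:main} requires a rate of at least $\norm M^2$. For $\eta\ge\eta^*$, take a minimizer $(P,Q,g)$ in \eqref{eq:eta}, and set $e=\eta T^{-1}R^\top g$ and $v=J^{-1}(g-Ge)$. Then $z\ne0$ and \eqref{eq:id} is nonpositive, so $\lambda(\eta)\ge1$. \qed

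\subsection{Proof of Corollary~\ref{cor:xi}}\label{app:xi}
We first recall the constants of \cite[App.~D]{wang}. Put $t=1-\norm A^2$, $\kappa=1+\norm{H_x}^2$, $b=\norm{H_x^\top A}$, and
\[
\ell_G=L_y\norm{\Hd}\norm C,\qquad \ell_J=L_u+L_y\norm{\Hd}\norm H .
\]
Then
\[
\Xi=\begin{bmatrix}\norm A^2+a_4\eta+a_3\eta^2&a_2\eta+a_1\eta^2\\a_2\eta+a_1\eta^2&1-m'\eta+L'\eta^2\end{bmatrix},
\]
where $m'=2(m-c)$, $L'=\kappa\ell_J^2$, $a_1=\kappa\ell_G\ell_J$, $a_3=\kappa\ell_G^2$, and
\begin{align*}
a_2&=b\ell_J+\norm C\big((2m_y+L_y)\norm H+L_y\norm E\big),\\
a_4&=2\big(b\ell_G+L_y\norm C^2-m_y\sigma_{\min}^2(C)\big).
\end{align*}
Besides removing the factors $N$, we have corrected two misprints so that the constants agree with the inequalities from which \cite{wang} derives them. The printed formulas have $\lambda_{\max}(H_x^\top A)$ in place of $b$, and they omit $L_y$ from the first term of $a_4$. Let
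\[
\alpha=a_3m'+2a_1a_2-a_4L',\qquad \beta=a_4m'+a_2^2+tL' .
\]
The threshold $\eta_0$ is the positive root of $p(\eta)=tm'-\beta\eta-\alpha\eta^2$ if $\alpha>0$, and it is $tm'/\beta$ otherwise. In both cases, $p>0$ on $(0,\eta_0)$.

Take $z=(e,v)$ and $g=Ge+Jv$ as in Appendix~\ref{app:main}, and put $s=(\norm e,\norm v)^\top$ and $r=\ell_Gs_1+\ell_Js_2$. Then $\norm g\le r$, and $g^\top v\ge(m-c)s_2^2-\ell_Gs_1s_2$ by Lemma~\ref{lem}. Therefore
\begin{align*}
\norm{Mz}^2\le{}&\norm A^2s_1^2+(1-m'\eta)s_2^2\\
&+2\eta s_1(br+\ell_Gs_2)+\kappa\eta^2r^2\le s^\top\Xi s .
\end{align*}
The last step uses $a_4\ge2b\ell_G$ and $a_2\ge b\ell_J+\ell_G$, which hold because $m_y\le L_y$ and $\norm{\Hd}\le\norm H$. Since $\norm s=\norm z$, we obtain $\lambda(\eta)\le\lambda_{\max}(\Xi)$.

Finally, $a_1^2=a_3L'$ gives $\det(I-\Xi)=\eta\,p(\eta)$, which is positive on $(0,\eta_0)$. The upper left entry of $I-\Xi$ thus has no zero on this interval, and it tends to $t>0$ as $\eta\to0$. Hence $I-\Xi\succ0$, and $\lambda(\eta)\le\lambda_{\max}(\Xi)<1$ on $(0,\eta_0)$. Part~2 of Theorem~\ref{thm:main} now implies $\eta_0\le\eta^*$. \qed

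\end{document}
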